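# Learning Ridge Functions at Proportional Sparsity: The Exact Exponent of Randomized Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many point queries are needed to approximate a ridge function $f(x)=g(a^Tx)$ uniformly, when the unit vector $a\in\mathbb R^d$ has at most $\beta d$ nonzero entries or obeys the corresponding $\ell_q$ bound. The fraction $\beta$ is fixed, queries are exact and may be adaptive, and the mean squared gradient on the unit sphere is at least $\alpha\le 1/d$, a fixed power of $d$. For $C^2$ profiles on the unit ball and small constant error, we prove that the randomized sampling complexity is $d^{o(1)}(d+(\alpha d)^{-\gamma})$ with $\gamma=\max\{1/3,\,1/\sigma^2(\beta)\}$. Here $\sigma^2(\beta)$ is the sub-Gaussian constant of a sparse random sign. Thus sparsity does not lower the exponent for $\beta\ge1/3$, and it has its full effect once $\beta\le\beta_*\approx0.044$. We also find the deterministic exponent for $\beta\ge\beta_*$, and we treat higher smoothness and larger balls.

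***Index Terms*:** Ridge functions, sampling complexity, lower bounds, sparsity, phase transition

## 1. INTRODUCTION

Smoothness alone does not allow a function of many variables to be recovered from few samples. Ridge functions
$$f(x)=g(a^Tx),\qquad \|a\|_2=1,$$
are a basic model of additional structure. Once the direction $a$ is known, only a univariate problem remains. To learn $a$, however, one must first find a place where $f$ varies. The usual assumption that makes this possible is
$$\int_{\mathbb S^{d-1}}|g'(a^Tx)|^2\,d\mu(x)\ge\alpha, \tag{1}$$
where $\mu$ is the uniform probability measure on the sphere. We study how the cost of this search depends on the sparsity of $a$.

**Previous work:** Cohen et al. [2] recover ridge functions with nonnegative compressible directions. Fornasier, Schnass and Vybíral [3] introduced (1) and allowed arbitrary signs. Tyagi and Cevher [1] dropped compressibility and argued, by comparing upper bounds, that the price of doing so is modest. Their scheme uses $O(\alpha^{-2}(d+\alpha^{-2}))$ samples, which is $O(d^4)$ for $\alpha=1/d$. Their later analysis [4] gives $O(\alpha^{-1}(d+\alpha^{-1}))$, and estimating full gradients at random centres, as in [5], gives $O(d/\alpha)$.

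Exponential lower bounds without (1) appear in [3, Remark 1] and in Mayer, Ullrich and Vybíral [6]. The latter paper also settles the case where $|g'(0)|$ is bounded below. On the cube, Doerr and Mayer [7] prove randomized lower bounds using random sign vectors as directions, and our fooling functions descend from those of [3, 6, 7]. Analytic profiles are treated in [8]. To our knowledge, the joint dependence of the complexity on $\alpha$ and on the sparsity has not been determined.

**Our contribution:** We determine the exponent of the randomized complexity for exact queries, polynomially small $\alpha$, and any fixed sparsity fraction $\beta$. For $C^2$ profiles on the unit ball, the complexity is $d^{o(1)}(d+(\alpha d)^{-\gamma})$, where
$$\gamma=\begin{cases}1/3,&0<\beta\le\beta_*\approx 0.044,\\ 1/\sigma^2(\beta),&\beta_*\le\beta\le1/3,\\ 1,&1/3\le\beta\le1,\end{cases}$$
and $\sigma^2$ is defined in (2). Knowing that two thirds of the coordinates vanish therefore leaves the exponent unchanged. For badly conditioned functions, stronger sparsity can reduce the complexity to its cube root. The same formula holds for the corresponding $\ell_q$ balls with $q<2$.

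We also bound the deterministic complexity. Its exponent is determined for $\beta\ge\beta_*$, and for all $\beta$ when $\alpha\le d^{-7}$. The main ingredient of both upper bounds is one sampling distribution whose projection on every admissible direction has the heaviest tail that can be guaranteed.

**Organization:** Section 2 fixes the model. Section 3 constructs the sampling scheme, proves the lower bounds and states the main theorems. Section 4 concludes.

## 2. PROBLEM SETUP AND ASSUMPTIONS

Fix an integer $r\ge2$ and real numbers $R\ge1$, $0<\beta\le1$, $0\le q<2$ and $b\ge0$. Let $B(R)$ be the closed Euclidean ball of radius $R$, which plays the role of $1+\bar\epsilon$ in [1, 3]. With the convention $0^0=0$, the admissible directions are
$$K_q=\Big\{a\in\mathbb S^{d-1}:\ \sum_i|a_i|^q\le(\beta d)^{1-q/2}\Big\}.$$
The set $K_0$ consists of the unit vectors with at most $\beta d$ nonzero entries. By Hölder's inequality $K_0\subset K_q$. For $\beta=1$ there is no restriction, which is the setting of [1].

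Let $\mathcal F$ be the class of functions $f(x)=g(a^Tx)$ on $B(R)$ such that $a\in K_q$, $g\in C^r[-R,R]$, $\max_{j\le r}\|g^{(j)}\|_\infty\le1$, and (1) holds with
$$\alpha=d^{-(r-1)-b}.$$

Algorithms are measurable and query exact values of $f$ at adaptively chosen points of $B(R)$. Let $N^{\rm ran}(\delta)$ be the least query budget with which a randomized algorithm achieves $\|f-\hat f\|_\infty\le\delta$ with probability at least $2/3$ for every $f\in\mathcal F$. Let $N^{\rm det}(\delta)$ be its deterministic counterpart.

The answer involves the constants
$$\sigma^2(\beta)=\sup_{\lambda>0}\frac{2}{\lambda^2}\log\Big(1-\beta+\beta\cosh\frac{\lambda}{\sqrt\beta}\Big), \tag{2}$$
$$\kappa=\frac1{R^2\sigma^2(\beta)},\qquad \gamma=\max\Big\{\kappa,\frac1{2r-1}\Big\},\qquad \gamma'=\max\Big\{\kappa,\frac1{2r-2}\Big\}.$$
We write $\sigma=\sigma(\beta)$. The threshold $1/3$ in the next statement is known [9, 10].

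**Proposition 1.** *The function $\sigma^2$ is continuous, equals $1$ on $[1/3,1]$, is strictly decreasing on $(0,1/3]$, and tends to infinity as $\beta\to0$.*

*Proof.* After rescaling $\lambda$, the ratio in (2) becomes $2\log(1+\beta(\cosh\lambda-1))/(\beta\lambda^2)$. It decreases strictly in $\beta$, while its product with $\beta$ increases. This gives monotonicity and continuity. The ratio tends to $1$ as $\lambda\to0$, to $0$ as $\lambda\to\infty$, and to the unbounded function $2(\cosh\lambda-1)/\lambda^2$ as $\beta\to0$. Next,
$$1-\beta+\beta\cosh(\lambda/\sqrt\beta)=1+\sum_{j\ge1}\beta^{1-j}\frac{\lambda^{2j}}{(2j)!}. \tag{3}$$
For $\beta\ge1/3$ we have $\beta^{1-j}\le(2j-1)!!$, so (3) is at most $e^{\lambda^2/2}$. For $\beta<1/3$ the term $j=2$ shows that $\sigma^2>1$. The supremum is then attained, which makes the monotonicity strict. ∎

We define $\beta_*$ by $\sigma^2(\beta_*)=3$.

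Throughout, $d$ is large and $L=\log d$. Constants and $o(1)$ terms depend only on the fixed parameters. We write $A\preceq B$, or $B\succeq A$, for $A\le d^{o(1)}B$.

Put $T_0=\lceil\sqrt{2(b+r)L}\rceil$. The letter $J$ denotes a unit interval with integer endpoints in $[-T_0,T_0]$, and $T_J=\max_{t\in J}|t|$. Under $\mu$, the variable $\sqrt d\,a^Tx$ has density proportional to $(1-t^2/d)^{(d-3)/2}$. On $[-T_0,T_0]$ this density is within constant factors of $e^{-t^2/2}$, and the mass outside is at most $2e^{-T_0^2/2}$.

The rescaled profile
$$v(t)=d^{r/2}\big(g(t/\sqrt d)-g(0)\big)$$
satisfies $|v^{(r)}|\le1$ and $|v'|^2\le d^{r-1}$. Condition (1) says that $|v'|^2$ has mean at least $d^{-b}$ under the density above. The range $|t|>T_0$ contributes at most $2d^{-b-1}$, so
$$\sum_Je^{-T_J^2/2}\int_J|v'|^2\ \succeq\ d^{-b}. \tag{4}$$

## 3. THE ANALYSIS

Section 3.1 constructs the sampling distribution. Section 3.2 uses it to find a point where $f$ differs from $f(0)$, and then recovers $f$. Section 3.3 proves the lower bounds, and Section 3.4 combines the results.

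### 3.1. A sampling distribution for compressible directions

Let $\mathcal D$ consist of the integers $1,\dots,\lceil L^2\rceil$ and the powers of two up to $d$. Draw $k$ uniformly from $\mathcal D$, then a uniform $k$-subset $S\subset\{1,\dots,d\}$ and independent uniform signs $\eta_i$. Set
$$\omega=k^{-1/2}\sum_{i\in S}\eta_ie_i .$$

**Lemma 1.** *Uniformly over $a\in K_q$ and $1\le T\le2T_0$,*
$$\mathbb P(\sqrt d\,a^T\omega\ge T)\succeq e^{-T^2/(2\sigma^2)}.$$

*Proof.* Since $|\mathcal D|\le2L^2$, it suffices to find one good $k$ for each pair $(a,T)$. Put $X_i=\sqrt d\,|a_i|$. Then $\sqrt d\,a^T\omega$ has the law of $W=k^{-1/2}\sum_{i\in S}\eta_iX_i$. Let
$$M=L^{1/8},\qquad h=\sum_{i:\,X_i>M}a_i^2 .$$

*Case 1: $h\ge1/L$.* We show that $\mathbb P(W\ge T)\succeq1$. At most $L$ intervals $(u,2u]$ with $u\ge M$ cover $(M,\sqrt d]$, so one of them contributes at least $L^{-2}$ to $h$. For this $u$, the set $U=\{i:X_i>u\}$ satisfies $|U|\ge d/(4u^2L^2)$.

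If $u\le T$, take $k=\lceil T^2/u^2\rceil=O(L^{3/4})$. Then $|U|\ge2k$. The event that $S\subset U$ and all signs on $S$ are positive has probability at least
$$\big(|U|/(4d)\big)^k\ge(16T^2L^2)^{-k}=d^{-o(1)}.$$
On this event $W\ge u\sqrt k\ge T$.

If $u>T$, take a power of two $k\in(u^2/(2T^2),\,u^2/T^2]$. The set $S$ meets $U$ with probability at least
$$1-e^{-k|U|/d}\ge1-e^{-1/(8T^2L^2)}=d^{-o(1)}.$$
Given such an $S$, fix $i\in S\cap U$. With probability at least $1/4$, we have $\eta_i=1$ and the other terms have a nonnegative sum. Then $W\ge u/\sqrt k\ge T$.

*Case 2: $h<1/L$.* Let $Y_i=X_i\mathbf 1\{X_i\le M\}$, and let $Y=\eta Y_\iota$ for a uniform index $\iota$ and an independent uniform sign $\eta$. Then $\mathbb EY^2=1-h$ and $\mathbb E|Y|^q\le\beta^{1-q/2}$. Hölder's inequality gives
$$(\mathbb EY^2)^{2j-q}\le(\mathbb E|Y|^q)^{2j-2}\,(\mathbb EY^{2j})^{2-q},$$
and hence
$$\mathbb EY^{2j}\ge(1-h)^{(2j-q)/(2-q)}\beta^{1-j}\qquad(j\ge1). \tag{5}$$

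Fix $0<\tau<\sigma$, and fix $\lambda>0$ at which (3) strictly exceeds $e^{\tau^2\lambda^2/2}$. Let $\psi(\lambda)=\log\mathbb Ee^{\lambda Y}$. Applying (5) to finitely many terms of the series shows that $\psi(\lambda)\ge\tau^2\lambda^2/2$ for large $d$, uniformly in $a$. By convexity, $y=\psi'(\lambda)$ satisfies $\tau^2\lambda/2\le y\le M$. Also,
$$\lambda y-\psi(\lambda)\le\lambda y-\tau^2\lambda^2/2\le y^2/(2\tau^2).$$

Take $k=\lceil(T+2M)^2/y^2\rceil=O(L)$. Draw $k$ independent pairs $(\iota,\eta)$, and let $\Sigma$ be the sum of the resulting copies of $Y$. Let $\mathcal E$ be the event that the indices are distinct and $|\Sigma-ky|\le2M\sqrt k$.

We apply Cramér's change of measure, with density $e^{\lambda\Sigma-k\psi(\lambda)}$. Under the new measure the summands are independent, with mean $y$ and variance at most $M^2$, and each index has probability at most $e^{\lambda M}/d$. By Chebyshev's inequality, $\mathcal E$ has new probability at least $3/4-k^2e^{\lambda M}/d\ge1/2$. Under the original measure, therefore,
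$$\mathbb P(\mathcal E)\ge\tfrac12\exp\Big(-\frac{ky^2}{2\tau^2}-2\lambda M\sqrt k\Big)\succeq e^{-T^2/(2\tau^2)}.$$
Here we used $ky^2\le(T+2M)^2+M^2=T^2+o(L)$ and $M\sqrt k=o(L)$.

On $\mathcal E$ we have $\Sigma/\sqrt k\ge T$. Conditioning on distinct indices produces the law of $S$ and can only increase the probability of $\mathcal E$. The signs of the terms with $X_i>M$ do not affect $\mathcal E$, so these terms have a nonnegative sum with conditional probability at least $1/2$. Thus $\mathbb P(W\ge T)\succeq e^{-T^2/(2\tau^2)}$. Since $T^2=O(L)$ and $\tau<\sigma$ was arbitrary, the lemma follows. ∎

To reach narrow features of $g$, we also randomize the radius. Put $R'=R(1-1/d)$ and
$$\xi=\rho\,\omega,$$
where $\rho\in[0,R']$ is independent of $\omega$ and has density proportional to $1/(\rho+1/d)$.

**Corollary 1.** *Uniformly over $a\in K_q$, intervals $J$ and measurable sets $E\subset J$,*
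$$\mathbb P(\sqrt d\,a^T\xi\in E)\succeq|E|\,e^{-\kappa T_J^2/2}.$$

*Proof.* By symmetry, assume $J\subset[0,T_0]$. Let $W=\sqrt d\,a^T\omega$. By Lemma 1, the event $W\ge\max\{1,T_J/R'\}$ has probability $\succeq e^{-\kappa T_J^2/2}$. Given such a value of $W$, the density of $\rho W$ at $t\in J$ is
$$\frac1{(t+W/d)\log(1+R'd)}\ge\frac1{2L(T_0+1)}.\qquad∎$$

### 3.2. Approximation of f

We first convert (4) into a statement about where $g$ differs from $g(0)$. Put $\Delta=d^{-r(b+2)}$.

**Lemma 2.** *For each $f\in\mathcal F$ there are an interval $J$ and a set $E\subset J$ with the following properties. The set $E$ is a union of $m\ge1$ non-overlapping intervals of a common length $w\ge d^{-b-2}$, we have $|g(t/\sqrt d)-g(0)|\ge\Delta$ on $E$, and*
$$mw^{2r-1}\succeq d^{-b}e^{T_J^2/2}. \tag{6}$$

*Proof.* We use a dyadic stopping argument. Call an interval $I$ *active* if $\sup_I|v|\ge5|I|^r$. Let $P$ be the Taylor polynomial of $v$ of degree $r-1$ at an endpoint of $I$, so that $|v^{(j)}-P^{(j)}|\le|I|^{r-j}$ on $I$. Markov's inequality $\sup_I|P'|\le2r^2|I|^{-1}\sup_I|P|$ has two consequences.

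(i) An active $I$ contains an interval of length $|I|/(4r^2)$ on which $|P|\ge\frac12\sup_I|P|\ge2|I|^r$. On that interval $|v|\ge|I|^r$.

(ii) On an inactive $I$ we have $|v^{(j)}|\le C|I|^{r-j}$ for all $j<r$.

If $[0,1]$ is active, (i) proves the lemma with $m=1$. Otherwise, (ii) and Taylor's formula at $0$ give $|v'|\le CT_0^{r-1}$ on $[-T_0,T_0]$.

Let $n=\lceil(b+1)\log_2d\rceil$. In each $J$, select the maximal active dyadic subintervals of length at least $2^{-n}$. A selected interval $I$ either equals $J$ or has an inactive parent. In both cases $|v'|\le CT_0^{r-1}|I|^{r-1}$ on $I$. Every other point lies in an inactive interval of length $2^{-n}$, where $|v'|\le Cd^{-b-1}$. Such points contribute negligibly to (4), so
$$\sum_Je^{-T_J^2/2}\sum_{I\subset J\text{ selected}}|I|^{2r-1}\succeq d^{-b}.$$

There are only $2T_0(n+1)=d^{o(1)}$ choices of $J$ and of the length $|I|$. Keep the choice with the largest contribution and apply (i) to each of its intervals. This gives (6) with $w\ge2^{-n}/(4r^2)\ge d^{-b-2}$. On the resulting set, $|g(t/\sqrt d)-g(0)|\ge d^{-r/2}2^{-nr}\ge\Delta$. ∎

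Say that $x\in B(R')$ *detects* $f$ if $|f(x)-f(0)|\ge\Delta$.

**Lemma 3.** *(a) For every $f\in\mathcal F$, the random point $\xi$ detects $f$ with probability $\succeq d^{-b\gamma}$.*

*(b) There is a fixed set of $N\preceq d^{1+b\gamma}+d^{b\gamma'}$ points that contains a detecting point for every $f\in\mathcal F$.*

*Proof.* Take $J,E,m,w$ from Lemma 2, and put $p=mw\,e^{-\kappa T_J^2/2}$. Since $mw\le1$, $1/\gamma\le2r-1$ and $1/\gamma'\le2r-2$, we have
$$(mw)^{1/\gamma}\ge mw^{2r-1},\qquad w^{1/\gamma'}\ge mw^{2r-1}.$$
Combining these with (6) and $\gamma,\gamma'\ge\kappa$ gives
$$p\succeq d^{-b\gamma},\qquad p\succeq m\,d^{-b\gamma'}. \tag{7}$$
Part (a) now follows from Corollary 1.

For (b), let $\nu=d^{-b-3}$ and fix a $\nu$-net of $K_q$, contained in $K_q$, with at most $(3/\nu)^d$ points. Let $a'$ be a net point nearest to $a$. In the middle half of each interval of $E$, choose an interval of length at least $w/4$ with endpoints in $\nu\mathbb Z$. Let $E'$ be their union.

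Since $R\sqrt d\,\nu\le w/4$, the event $\sqrt d\,a'^T\xi\in E'$ implies that $\xi$ detects $f$. By Corollary 1 and (7), its probability is $\succeq(d+m)/Q$, where $Q=d^{1+b\gamma}+d^{b\gamma'}$.

As $f$ ranges over $\mathcal F$, at most $e^{C(d+m)L}$ pairs $(a',E')$ arise for each $m$. For a suitable $N=d^{o(1)}Q$, each such event is missed by $N$ independent copies of $\xi$ with probability at most $e^{-(C+1)(d+m)L}$. The sum over all pairs and all $m\ge1$ is less than one, so some sample meets every event. ∎

The remaining step is standard. We locate a point of large slope and take finite differences there, as in [2, 6], and then sample along the estimated direction, as in [1, 3].

**Lemma 4.** *Given a point that detects $f$, a deterministic procedure with $O(d)$ further queries returns $\hat f$ with $\|f-\hat f\|_\infty\le d^{-r}$.*

*Proof.* Repeatedly bisect the segment from $0$ to the detecting point, keeping the half with the larger absolute increment of $f$. The absolute increment per unit length stays at least $\Delta/R$. After $O(L)$ steps the length is at most $\Delta/(2R)$. By the mean value theorem and $|g''|\le1$, an endpoint $x_0$ then satisfies $|g'(a^Tx_0)|\ge\Delta/(2R)$.

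Take coordinate forward differences at $x_0$ with step $\epsilon=\Delta d^{-r-1}\le R-R'$. They estimate $g'(a^Tx_0)a$ with Euclidean error at most $\epsilon/2$. Normalizing gives a unit vector $\hat a$ within distance $2Rd^{-r-1}$ of $a$ or $-a$.

For $\hat g(t)=f(t\hat a)$ and $x\in B(R)$,
$$|f(x)-\hat g(\hat a^Tx)|\le R\,\|a-(a^T\hat a)\hat a\|_2\le2R^2d^{-r-1}.$$
Since $|\hat g^{(r)}|\le1$, piecewise polynomial interpolation at $O(d)$ nodes approximates $\hat g$ on $[-R,R]$ within $d^{-r}/2$. ∎

### 3.3. Lower bounds

For $1\le s\le d$, let $Z\in\mathbb R^d$ have a uniformly random support of size $s$, with independent uniform entries $\pm\sqrt{d/s}$ on that support. Thus $\|Z\|_2=\sqrt d$.

**Lemma 5.** *For $x\ne0$ and $t>0$,*
$$\mathbb P(Z^Tx\ge t)\le\exp\Big(-\frac{t^2}{2\sigma^2(s/d)\|x\|_2^2}\Big).$$

*Proof.* Put $c_i=\cosh(\lambda x_i\sqrt{d/s})-1\ge0$. A fixed set $U$ lies in the support with probability at most $(s/d)^{|U|}$. Expanding the product gives
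$$\mathbb Ee^{\lambda Z^Tx}=\mathbb E\prod_{i\in\operatorname{supp}Z}(1+c_i)\le\prod_{i=1}^d\Big(1+\frac sd\,c_i\Big)\le e^{\lambda^2\sigma^2(s/d)\|x\|_2^2/2}.$$
The Chernoff bound finishes the proof. ∎

Against a fixed set of points we can gain a factor of nearly $d$ over the union bound. For $\beta=1$ this is a known spherical discrepancy bound [11]. We need a sparse direction and the sharp constant $\sigma$.

**Lemma 6.** *Fix $c>0$. For any $x_1,\dots,x_N\in B(R)$ with $N\le d^{1+c}$, there is $a\in K_0$ such that*
$$\max_j\sqrt d\,a^Tx_j\le(1+o(1))\,R\sigma\sqrt{2cL}.$$

*Proof.* We use Maurey's empirical method [12]. Let $s=\lfloor\beta d-d/\sqrt L\rfloor$ and $n=\lceil d/L^5\rceil$. Let $\mathcal Y$ be the set of averages of $n$ of the points $x_j$, with repetition allowed. Then $|\mathcal Y|\le(e(N+n)/n)^n$, so by Proposition 1,
$$H:=\sigma(s/d)\sqrt{2\log(2|\mathcal Y|)}\le(1+o(1))\,\sigma\sqrt{2cnL}=O(\sqrt d/L^2).$$
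By Lemma 5 and a union bound, some realization of $Z$ satisfies $Z^T\hat y\le H\|\hat y\|_2$ for all $\hat y\in\mathcal Y$.

Every $y\in\operatorname{conv}\{x_j\}$ is the mean of a random $\hat y\in\mathcal Y$ with $\mathbb E\|\hat y-y\|_2^2\le R^2/n$. Hence $Z^Ty\le H\|y\|_2+HR/\sqrt n$. The minimax theorem for bilinear functions gives
$$\min_{\|u\|_2\le H}\ \max_j\,(Z+u)^Tx_j=\max_{y\in\operatorname{conv}\{x_j\}}\big(Z^Ty-H\|y\|_2\big)\le\frac{HR}{\sqrt n}.$$

Fix a minimizer $u$. We make it sparse by random rounding. Keep the entries with $|u_i|\ge1/L$. Independently replace each other entry by $\operatorname{sgn}(u_i)/L$ with probability $L|u_i|$, and by $0$ otherwise. The result $u'$ has mean $u$, and $\|u'\|_2\le H+\sqrt d/L=o(\sqrt d)$.

The expected support size of $u'$ is at most $L\|u\|_1=O(d/L)$. Hoeffding's inequality gives $\mathbb P((u'-u)^Tx_j>1)\le e^{-2L^2/R^2}$. So some realization has at most $d/\sqrt L$ nonzero entries and satisfies $(u'-u)^Tx_j\le1$ for all $j$.

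The vector $Z+u'$ then has at most $\beta d$ nonzero entries and norm $(1+o(1))\sqrt d$. Its normalization is the required $a$. ∎

We now build the hard profiles. Fix a nonzero smooth function $\chi$ supported in $[0,1]$, with $\max_{j\le r}\|\chi^{(j)}\|_\infty\le1$. For $I=[t_0,t_0+w]$ with $w\le1$, put $\chi_I(t)=w^r\chi((t-t_0)/w)$. For a finite family $\mathcal I$ of such intervals, non-overlapping and contained in $[0,T_0]$, let
$$g_{\mathcal I}(t)=\chi_{[1/2,1]}(t)+d^{-r/2}\sum_{I\in\mathcal I}\chi_I(\sqrt d\,t).$$
The first term forces a constant error if it is missed. The others secure (1).

All derivatives of $g_{\mathcal I}$ up to order $r$ are bounded by one, and $\int|\chi_I'|^2$ is a constant multiple of $|I|^{2r-1}$. Hence, for $a\in K_0$, both functions $\pm g_{\mathcal I}(a^Tx)$ belong to $\mathcal F$ provided that
$$\sum_{I\in\mathcal I}|I|^{2r-1}e^{-(\max I)^2/2}\ge Cd^{-b}. \tag{8}$$
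Put $\delta_0=2^{-r-1}\|\chi\|_\infty\le1/8$. No output is within $\delta_0$ of both functions.

**Lemma 7.** *For $\delta\le\delta_0$,*
$$N^{\rm ran}(\delta)\succeq d+d^{b\gamma},\qquad N^{\rm det}(\delta)\succeq d^{1+b\kappa}+d^{b/(2r-2)}.$$

*Proof.* Let $s=\lfloor\beta d\rfloor$. For the randomized bounds we draw $f$ at random and condition on the algorithm's seed.

*Linear profiles.* Take $g(t)=t/R$, and let $a$ be uniform on the unit sphere of the first $s$ coordinates. Suppose the algorithm makes $N\le s/2$ queries. By linearity we may take these to be orthonormal vectors in $\mathbb R^s$.

Let $a^\perp$ be the component of $a$ orthogonal to the queries. By rotation invariance, applied one query at a time, $a^\perp$ is symmetric given the answers, and $\|a^\perp\|_2^2$ has the law ${\rm Beta}((s-N)/2,N/2)$. So $\|a^\perp\|_2\ge1/2$ with probability $1-o(1)$. Reversing $a^\perp$ then changes $f$ by at least $1$ in the uniform norm. The success probability is at most $1/2+o(1)$, whence $N^{\rm det}\ge N^{\rm ran}>s/2$.

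This settles $b=0$. From now on fix $0<b'<b$, and let $x_1,\dots,x_N$ be the queries made when all answers are zero.

*Randomized algorithms.* Let $f=\pm g_{\mathcal I}(Z^Tx/\sqrt d)$ with an independent uniform sign. Suppose $\mathbb P(f(x)\ne0)\le p$ for every fixed $x\in B(R)$. The success probability is then at most $(1+Np)/2$, so $N\ge1/(3p)$. We use two choices of $\mathcal I$, both satisfying (8).

- Take the single interval $[T,T+1]$ with $T=\sqrt{2b'L}$. A nonzero value requires $Z^Tx\ge T$. Lemma 5 and Proposition 1 give $p\le d^{-b'\kappa+o(1)}$.
- Divide $[0,1]$ into $n=\lceil d^{b'/(2r-1)}\rceil$ equal intervals, and take one uniformly at random, independently of $Z$. Then $p\le1/n+\sup_x\mathbb P(Z^Tx\ge\sqrt d/2)\le2/n$.

Thus $N^{\rm ran}\succeq d^{b'\gamma}$.

*Deterministic algorithms.* It suffices to find $a\in K_0$ and a family $\mathcal I$ satisfying (8) such that $g_{\mathcal I}(a^Tx_j)=0$ for all $j$.

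If $N\le d^{1+b'\kappa}$, apply Lemma 6 with $c=b'\kappa$. It gives $a$ with all $\sqrt d\,a^Tx_j\le T$, where $T=(1+o(1))\sqrt{2b'L}$. The single interval $[T,T+1]$ then works.

If $N\le d^{b'/(2r-2)}$, Lemma 5 and a union bound give $a\in K_0$ with all $a^Tx_j<1/2$. Divide $[0,1]$ into $2N$ equal intervals. At least $N$ of them contain no value $\sqrt d\,a^Tx_j$ in their interior. These satisfy (8), since the left side is at least a constant times $N^{-(2r-2)}\ge d^{-b'}$.

Letting $b'\uparrow b$ completes the proof. ∎

### 3.4. The sampling complexity

**Theorem 1 (Randomized complexity).** *Fix an integer $r\ge2$ and $R\ge1$, $0<\beta\le1$, $0\le q<2$, $b\ge0$. Let $\alpha=d^{-(r-1)-b}$ and $d^{-r}\le\delta\le\delta_0$. With exact adaptive queries, as $d\to\infty$,*
$$N^{\rm ran}(\delta)=d^{\,\max\{1,\,b\gamma\}+o(1)},\qquad \gamma=\max\Big\{\frac1{2r-1},\ \frac1{R^2\sigma^2(\beta)}\Big\}.$$

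*Proof.* Query $f$ at $0$ and at $d^{b\gamma+o(1)}$ independent copies of $\xi$. By Lemma 3(a), the copy maximizing $|f(\xi)-f(0)|$ detects $f$ with probability at least $2/3$. Apply Lemma 4 to it. The lower bound is Lemma 7. ∎

**Theorem 2 (Deterministic complexity).** *Under the assumptions of Theorem 1,*
$$d^{1+b\kappa}+d^{b/(2r-2)}\ \preceq\ N^{\rm det}(\delta)\ \preceq\ d^{1+b\gamma}+d^{b/(2r-2)}.$$
*The two exponents coincide if $R^2\sigma^2(\beta)\le2r-1$ or if $b\ge(2r-1)(2r-2)$.*

*Proof.* For the upper bound, replace the random sample by the set from Lemma 3(b), and note that $b\gamma'\le\max\{1+b\gamma,\ b/(2r-2)\}$. The lower bound is Lemma 7. Under the first condition $\gamma=\kappa$. If it fails and the second holds, the term $d^{b/(2r-2)}$ dominates both sides. ∎

**Remark 1.** When $b\gamma<1$, the proofs give $N^{\rm ran}=\Theta(d)$. For $r=2$ and $R=1$, unrestricted directions can thus be learned at linear cost for $\alpha=d^{-c}$ with any $1\le c<2$. This includes the case $\alpha=1/d$, where [1] uses $O(d^4)$ samples. For $\beta\le\beta_*$ the linear range extends to $c<4$. Both endpoints are sharp.

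**Remark 2.** The law of $\xi$ depends only on $d$ and $R$, so one distribution attains the optimal exponent for all $\beta,q,r,b$. By contrast, a centre drawn from $\mu$, as in [1, 3, 4], reaches the bump on $[T,T+1]$ in Lemma 7 with probability at most $d^{-b'}$, however sparse $a$ is. Sparsity must therefore guide the choice of centres as well as the reconstruction.

**Remark 3.** Table 1 illustrates the results for $\alpha=d^{-7}$. The bounds quoted from [1], [4] and [5] have exponents $28$, $14$ and $8$ in this case.

| $\beta$ | $\sigma^2(\beta)$ | $\gamma$ | Randomized exponent | Deterministic exponent |
|---|---|---|---|---|
| $\le\beta_*$ | $\ge3$ | $1/3$ | $2$ | $3$ |
| $0.1$ | $1.70$ | $0.587$ | $3.52$ | $4.52$ |
| $0.2$ | $1.15$ | $0.866$ | $5.20$ | $6.20$ |
| $\ge1/3$ | $1$ | $1$ | $6$ | $7$ |

**Table 1.** Optimal exponents of $d$ for $r=2$, $R=1$ and $\alpha=d^{-7}$. Decimals are rounded numerical evaluations based on (2).

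## 4. CONCLUSIONS

For exact queries, proportional sparsity and polynomially small $\alpha$, we found the exponent of the randomized complexity of learning a ridge function. It is set by the cost of estimating $a$ and by the harder of two searches. The search for a narrow feature near the origin depends on the smoothness of $g$. The search for a feature in the tail depends on the sub-Gaussian constant of the admissible directions.

For $C^2$ profiles on the unit ball, dropping a sparsity assumption with $\beta\le\beta_*$ leaves the exponent unchanged when $\alpha\ge d^{-2}$ and triples it when $\alpha\le d^{-4}$. The deterministic exponent remains open when $R^2\sigma^2(\beta)>2r-1$ and $0<b<(2r-1)(2r-2)$. Our deterministic point set is obtained by a probabilistic argument, and we have not given an explicit construction.
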